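# From expressivity to certified computation for parabolic obstacle problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation theorem shows that a small accurate network exists, and an a posteriori bound checks a given network. Neither produces the network. We show that, for a class of parabolic obstacle problems, existence is enough. We treat the heat operator on a cube of fixed dimension $d$, with polynomial forcing and obstacle and a semialgebraic $W^{2,\infty}$ initial state, all normalized and of complexity at most $m$. Suppose that an unknown tanh or ReLU network with $N$ neurons, $L$ hidden layers and weights at most $2^N$ approximates the solution uniformly within $(\varepsilon/S)^C$, where $S=(Nm\log(1/\varepsilon))^L$ and $C=C(d)$. Then a randomized algorithm that sees only the data and $\varepsilon$ returns, with high probability, state and flux networks of size $S^C$ and uniform error at most $\varepsilon$. It uses $\exp(C\log^3S)$ operations in a real-number model, and the error bound is verified deterministically. No regularity of the free boundary and no nondegeneracy of the data is assumed. For solutions built from Gevrey functions by sums, products and maxima, the cost is $\exp(O((\log\log(1/\varepsilon))^3))$. For one such solution, piecewise polynomials on simplices or boxes require a power of $1/\varepsilon$. The algorithm is not gradient descent, and its constants are not practical.

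## 1. Introduction

Melting, unilateral contact and optimal stopping all lead to parabolic obstacle problems. Their solutions lose smoothness across a free boundary whose position is unknown. A mesh has to resolve this boundary, whereas a network can often describe it with few parameters. That advantage is useful only if the network can be found, and its error verified, at a cost governed by its size.

Damircheli [9] proves guaranteed error bounds for neural approximations of these problems and shows that networks with arbitrarily small bounds exist. Two difficulties remain there. The existence theorem gives no way to find the networks, and in two of the four experiments training does not find them. Verification proceeds cell by cell and costs much more than a conventional solve. We address both difficulties at the level of complexity, along the chain

$$
\begin{gathered}
\text{a small network exists}\Longrightarrow\text{Brownian paths need few observations}\\
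\Longrightarrow\text{errors can be located and measured}\Longrightarrow\text{training by linear cuts}\Longrightarrow\text{certified network}.
\end{gathered}
$$

**Main result.** Fix the dimension and consider the heat operator on a cube, with data of complexity $m$ as in Assumption 2.1. Let $u$ be the solution and $\sigma=-\nabla u$ its flux. Let $\mathcal N(L,N)$ denote the networks with $L$ hidden layers, $N$ neurons and weights at most $2^N$, and put $S=(Nm\log(1/\varepsilon))^L$. Theorem 6.3 shows that if some member of $\mathcal N(L,N)$ is uniformly within $(\varepsilon/S)^C$ of $u$, then tanh networks $v,\tau$ of size $S^C$ with

$$\|u-v\|_{L^\infty}+\|\sigma-\tau\|_{L^\infty}\le\varepsilon$$

are computed with high probability in $\exp(C\log^3S)$ real-number operations. The algorithm is not told $N$ or $L$, and it never returns a wrong answer. The tolerance enters the cost only through $\log(1/\varepsilon)$ and the size of the best network. In this setting, therefore, every theorem giving stretched-exponential approximation rates in $\mathcal N(L,N)$ at fixed depth also gives a certified solver whose cost is quasi-polynomial in the number of correct digits.

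**Certification.** Theorem 3.1 bounds the uniform error without a partition and without a multiplier. For any network in $\mathcal N(L,N)$, however trained, it gives a deterministic test of cost $S^C$. The test accepts only errors up to $\varepsilon$, and accepts all errors up to $\varepsilon^6/S^C$.

**Training.** We replace networks by rational functions $p/q$. A bound on a point value is then a linear constraint on $(p,q)$. The difficulty is to obtain such constraints from the equation, since the error may sit on an exponentially small set. Given an approximation of accuracy $\delta$, we show how to locate a point where a candidate is wrong and how to compute $u$ there to an accuracy well below $\delta$. The unknown small network enters only the analysis, where it limits the geometric complexity of a nearly optimal stopping region.

**Relation to prior work.** Guaranteed energy bounds and error identities for parabolic obstacle problems appear in [1, 2, 9]. They allow more general data than we do, but they do not construct the approximation. Pointwise error control by comparison is developed in [19]. Certified norms of networks are computed on adaptive box partitions in [14].

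Point samples alone cannot in general realize neural approximation rates [12]. Our algorithm uses the equation to decide where to sample. Its closest antecedents are adaptive methods that alternate error reduction with coarsening [8], and sequential control variates [11]. Both treat linear equations in a prescribed basis. Alternating self-reduction with learning is an idea of Impagliazzo and Wigderson [15]. We know of no earlier result that turns neural approximability of a free-boundary solution into a bound on the cost of computing it.

Several tools are borrowed:

- The passage between networks and rational functions follows [18, 20], and the linearization of rational fitting is classical [7].
- The counting argument of Section 4 is of Vitushkin type [23]. For the walk on spheres, Binder and Braverman [4] prove polylogarithmic step counts under a thickness condition, which contact sets need not satisfy.
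- Appendix B uses the local quadratic convergence of entropy-regularized policy iteration, known from [5]. Related methods for optimal stopping include [21, 24]. The cost bound in [24] is polynomial in the horizon but exponential in a power of the inverse accuracy, which would not suffice here.

**Outline.** Section 2 fixes the setting and Section 3 proves the certificate. Section 4 contains the geometric estimates, Section 5 the computation of point values, and Section 6 the training algorithm. Section 7 compares the result with mesh-based approximation, and Section 8 concludes. The appendices prove two auxiliary lemmas.

## 2. The parabolic obstacle problem and admissible approximations

Fix $d\ge1$. Let $\Omega=(0,1)^d$, $Q=(0,1)\times\Omega$ and $\mathcal H=\partial_t-\Delta$. We consider

$$
\min\{\mathcal Hu-f,\ u-g\}=0\ \text{ in }Q,\qquad u=0\ \text{ on }(0,1)\times\partial\Omega,\qquad u(0)=u_0. \tag{2.1}
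$$

The constants $c,C$ depend only on $d$ and may change between occurrences. We write $\|\cdot\|$ for the supremum norm on $\overline Q$, $\partial_pQ$ for the parabolic boundary, $\log$ for the binary logarithm, and $B(x,r)=x+[-r,r]^d$. Distances between points $z=(t,x)$ are parabolic:

$$\operatorname{dist}(z,z')=\max\{|t-t'|^{1/2},|x-x'|_\infty\}.$$

A semialgebraic set has *complexity* at most $m$ if it is defined by a Boolean formula of length at most $m$ in polynomial inequalities of degree at most $m$. The complexity of a function is that of its graph.

**Assumption 2.1 (data).** The functions $f,g$ are polynomials of degree at most $m$, where $m\ge2$. The function $u_0$ is semialgebraic of complexity at most $m$ and vanishes on $\partial\Omega$. We have $g\le0$ on the lateral boundary and $g(0)\le u_0$. The norms $\|f\|_{W^{1,\infty}}$, $\|g\|_{W^{2,\infty}}$ and $\|u_0\|_{W^{2,\infty}}$ are at most $1$.

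The last condition is a scaling. Problem (2.1) has a unique solution, and $f\le\mathcal Hu\le\max\{f,\mathcal Hg\}$ [6].

For a function $w$ on $(0,1]\times\Omega$, let $\widetilde w$ be its extension by $u_0$ for $t\le0$, by zero on $\partial\Omega$, and by repeated odd reflection to all $x\in\mathbb R^d$. Then $|\mathcal H\widetilde u|\le C$ for $t<1$. Interior estimates [17] give

$$
|\widetilde u(z)-\widetilde u(z')|\le C\operatorname{dist}(z,z'),\qquad
|\nabla\widetilde u(t,x)-\nabla\widetilde u(t,x')|\le C|x-x'|^{1/2}. \tag{2.2}
$$

Let $\Gamma$ be the heat kernel and $Z_s=(t-s,\,x+\sqrt2\,\mathsf B_s)$, with $\mathsf B$ a Brownian motion. For a stopping time $\vartheta$ not exceeding the hitting time of $\partial_pQ$,

$$
\phi(z)=\mathbb E_z\Big[\phi(Z_\vartheta)+\int_0^\vartheta\mathcal H\phi(Z_s)\,ds\Big]. \tag{2.3}
$$

This holds for smooth $\phi$, and for $\phi=u$ by the Itô–Krylov formula [16].

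### 2.1 Cost and semialgebraic sets

We count exact real arithmetic operations, comparisons, evaluations of the exponential and logarithm, and uniform or Gaussian draws. Real roots of a univariate polynomial are available at a cost polynomial in its degree. We use three standard facts, always with a number of variables bounded in terms of $d$.

- **(R1)** A first-order formula of complexity $M\ge2$ defines a set of complexity $M^C$ with at most $M^C$ connected components. At cost $M^C$ one can eliminate quantifiers, decide emptiness and produce a point of the set [3]. In particular, one can maximize a continuous semialgebraic function over a compact semialgebraic set.
- **(R2)** The Euclidean $h$-neighbourhood of the zero set of a nonzero polynomial of degree at most $M$ fills at most a fraction $M^Ch/s$ of any cube of side $s\ge h$ [22].
- **(R3)** If a function on a cube has variation at most $V$ on every axis-parallel segment, its mean differs from its mean over a uniform grid with $J$ points per direction by at most $CV/J$. This follows by replacing one integral at a time by a sum.

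### 2.2 Networks and rational functions

**Definition 2.2 (approximation classes).** For $1\le L\le N$ and $N\ge2$, the class $\mathcal N(L,N)$ consists of feedforward networks with at most $L$ hidden layers and $N$ neurons. Each neuron is tanh or ReLU, and all weights and biases are bounded by $2^N$. For $\varepsilon\in(0,\frac12)$ put

$$S=(Nm\log(1/\varepsilon))^L.$$

The class $\mathcal R_K$ consists of quotients $p/q$ of polynomials of degree at most $K$ with $2^{-K}\le q\le2$ and $|p|\le2^{K+2}q$ on $\overline Q$.

By Markov's inequality, members of $\mathcal R_K$ have coefficients and Lipschitz constants at most $2^{CK}$.

**Lemma 2.3 (conversion).**

(a) For each $C'$ there is $C=C(d,C')$ with the following property. Given $v\in\mathcal N(L,N)$ and $K\ge S^C$, one can compute at cost $K^C$ polynomials $p,q$ of degree at most $K/2$ with $2^{1-K}\le q\le1$ on $\overline Q$ and $\|v-p/q\|\le(\varepsilon/K)^{C'}$.

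(b) Given $w\in\mathcal R_K$, one can compute at cost $K^C$ a tanh network $v\in\mathcal N(3,K^C)$ with $\|v-w\|\le2^{-K}$.

The proof is in Appendix A.

## 3. A direct certificate without a partition

The residual of a uniformly accurate approximation can be very large on a small set. The certificate permits this, provided that the set contains no cube of side $h$ and the approximation has no kink at that scale.

Let $w=p/q$ have degree at most $K$, where $K\ge m$ and $q>0$ on $\overline Q$. For $0<h\le\min\{\gamma,\frac12\}$ define the disjoint open subsets of $Q$

$$W_-=\{\mathcal Hw-f<-\gamma\},\qquad W_+=\{\mathcal Hw-f>\gamma,\ w-g>\gamma\}.$$

The certificate consists of three conditions.

- **(C1)** For all $t\le1$, $x\in\mathbb R^d$, $0\le s\le h$ and $|y|_\infty\le h$,
$$|\widetilde w(t-s,x+y)-\widetilde w(t,x)|\le\gamma,\qquad|\widetilde w(t,x+y)+\widetilde w(t,x-y)-2\widetilde w(t,x)|\le\gamma h.$$
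- **(C2)** $w\ge g-\gamma$ in $Q$.
- **(C3)** $W_-\cup W_+$ contains no open axis-parallel cube of side $h$.

By periodicity, (C1) need only be checked on a bounded set. By (R1), all three conditions are decidable at cost $K^C$.

**Theorem 3.1 (uniform certificate).** Let Assumption 2.1 hold.

(a) Conditions (C1)–(C3) imply $\|u-w\|\le K^C\gamma\log(1/h)$.

(b) If $\|u-w\|\le\varepsilon_0\le\frac18$, they hold with $h=\varepsilon_0^{2/5}$ and $\gamma=C\varepsilon_0^{1/5}$.

With these parameters the test therefore accepts whenever $\|u-w\|\le\varepsilon_0$, and acceptance proves $\|u-w\|\le K^C\varepsilon_0^{1/6}$.

*Proof. Step 1 (smoothing).* Let $w_h=\widetilde w*\varphi_h$, where $\varphi_h$ is a standard mollifier supported in $(0,h)\times(-h,h)^d$ and even in each space variable. By (C1),

$$|w_h-\widetilde w|\le\gamma,\qquad|\partial_tw_h|+|\Delta w_h|\le C\gamma/h.$$

For the Laplacian, note that $\Delta\varphi_h$ is even with spatial mean zero, so only second differences of $\widetilde w$ occur. By oddness, $w_h$ vanishes on the lateral boundary. Hence $|w_h-u|\le\gamma$ on $\partial_pQ$. Also $w_h\ge g-2\gamma$, by (C2).

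*Step 2 (exceptional set).* The boundaries of $W_\pm$ and $Q$ lie in the zero set of a nonzero polynomial of degree $CK$. Let $\Sigma$ be the closed $h$-neighbourhood of this zero set in the maximum norm of $\mathbb R^{1+d}$. For $z\in Q\setminus\Sigma$, the cube of half-side $h$ about $z$ lies in $Q$ and misses $\partial W_\pm$. By (C3) it misses $W_\pm$. So on $Q\setminus\Sigma$, for a suitable $C_1$,

$$\mathcal Hw_h\ge f-C\gamma,\qquad\text{and}\qquad\mathcal Hw_h\le f+C\gamma\ \text{ where }w_h-g>C_1\gamma.$$

On $Q\cap\Sigma$ we have $|\mathcal Hw_h-f|\le C\gamma/h$.

*Step 3 (occupation time).* For $h\le s\le1$, tile the slab of time lags $[s,2s]$ by cubes of side $s$. Since $s\le\sqrt s$, the upper Riemann sum of $\Gamma$ over these cubes is at most $Cs$. By (R2), the expected time that $Z$ spends in $\Sigma$ during $[s,2s]$ is at most $K^Ch$. Summing over dyadic $s$ and adding $h$ for the initial interval gives the total $K^Ch\log(1/h)$.

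*Step 4 (comparison).* Apply (2.3) to $u-w_h$, stopping on $\{u=g\}\cup\partial_pQ$. Before that time $\mathcal Hu=f$. Then apply it to $w_h-u$, stopping on $\{w_h-g\le C_1\gamma\}\cup\partial_pQ$ and using $\mathcal Hu\ge f$. In both cases Steps 1–3 give the upper bound $C\gamma+(C\gamma/h)K^Ch\log(1/h)$. This proves (a).

*Step 5 (acceptance).* In (b) we have $\varepsilon_0=h^{5/2}$ and $\gamma=Ch^{1/2}$. Thus (C1) follows from (2.2), and (C2) from $u\ge g$. A cube violating (C3) would lie entirely in $W_-$ or entirely in $W_+$. For a nonnegative bump $\varphi$ of unit mass adapted to it,

$$\Big|\int(\mathcal Hw-\mathcal Hu)\varphi\Big|\le C\varepsilon_0h^{-2}<\gamma,$$

once the constant in $\gamma$ is large. On $W_-$ this contradicts $\mathcal Hu\ge f$. On $W_+$ we have $u>g$, and it contradicts $\mathcal Hu=f$. ∎

**Corollary 3.2 (certification of a given network).** Under Assumption 2.1, there is a deterministic test for $v\in\mathcal N(L,N)$ of cost $S^C$. It accepts only if $\|u-v\|\le\varepsilon$, and it accepts whenever $\|u-v\|\le\varepsilon^6/S^C$.

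*Proof.* Put $\varepsilon_0=\varepsilon^6/K^{C'}$ with $C'$ large. By Lemma 2.3(a), with $K$ a sufficiently large power of $S$, replace $v$ by a rational function within $\varepsilon_0/2$. Apply Theorem 3.1 to it. ∎

## 4. Walks among semialgebraic sets

A Brownian path near a closed set either has a fair chance of hitting it, or is near a thin part of it. For semialgebraic sets the second situation is rare at every scale.

Let $E\subset\mathbb R^{1+d}$ be closed and of complexity at most $M\ge2$. Let $\pi_i$ delete the space coordinate $x_i$. For $z=(t,x)$ put

$$
\Theta(E,z,r)=r^{-d-1}\sum_{i=1}^d\Big|\pi_i\Big(E\cap\big([t-r^2,t-\tfrac12r^2]\times B(x,4r)\big)\Big)\Big|,\qquad c_0=2^{-d-2}.
$$

Call $z$ *$r$-thin* for $E$ if $\operatorname{dist}(z,E)\le r$ and $\Theta(E,z,r)<c_0$. An *$r$-box* is a set $[jr^2,(j+1)r^2]\times B(y,r/2)$ with $j\in\mathbb Z$ and $y\in r\mathbb Z^d$.

**Lemma 4.1 (thin and thick points).** There are $c_1\in(0,\frac12]$ and $A\ge2$, depending only on $d$, with the following properties.

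(a) From any starting point, the expected number of $r$-boxes that contain an $r$-thin point and are visited by $Z$ during $[0,1]$ is at most $M^C\log(2+1/r)$.

(b) Suppose $\Theta(E,z,r)\ge c_0/2$. From any point of $[t-r^2/4,t]\times B(x,r)$, with probability at least $c_1$, the path hits $E$ before its time coordinate falls below $t-r^2$.

(c) Suppose $\Theta(E,z,A^jr)\ge c_0/2$ for $j=1,\dots,n$. From any point of $[t-r^2,t]\times B(x,r)$, with probability at least $1-2(1-c_1/2)^n$, the path hits $E$ before its time coordinate falls below $t-A^{2n}r^2$.

*Proof. Step 1 (one time slice).* Fix $R\ge r$ and a region of parabolic diameter $CR$, and consider only boxes meeting it. Write $E_s$ for the slice of $E$ at time $s$. Call $y\in r\mathbb Z^d$ *sparse at time $s$* if

$$E_s\cap B(y,2r)\ne\emptyset,\qquad\sum_i|\pi_i(E_s\cap B(y,3r))|<2^{-d}r^{d-1}.$$

For $d=1$ this never happens, because a nonempty subset of $\mathbb R^0$ has measure one. For $d\ge2$ we claim that at most $M^C(R/r)^{d-2}$ centres are sparse at time $s$.

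Take a uniformly shifted grid of mesh $r$. For each sparse $y$, fix a point of $E_s\cap B(y,2r)$ and consider the closed grid cube containing it. This cube lies in $B(y,3r)$. Each of its $2^{d-1}$ edges in direction $i$ projects under $\pi_i$ to a uniform point in a cube of side $r$. Hence, with probability at least $\frac12$, no edge meets $E_s$.

In that event choose a face of least dimension $j\ge2$ that meets $E_s$. Its relative boundary misses $E_s$, so it contains a whole component of the intersection of $E_s$ with its affine hull. There are $C(R/r)^{d-j}$ relevant $j$-planes, each with at most $M^C$ components. Each component serves at most $C$ centres. Taking expectations proves the claim.

*Step 2 (counting boxes).* Let $(t,x)$ be thin and lie in a box with centre $y$. The set $I_y=\{s:E_s\cap B(y,2r)\ne\emptyset\}$ meets $[t-r^2,t+r^2]$ and has at most $M^C$ boundary points. The case of a boundary point in this interval accounts for $M^C$ boxes per centre.

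Otherwise the interval lies in $I_y$. By Fubini's theorem and $\Theta<c_0$, the centre $y$ is then sparse for a set of times in $[t-r^2,t]$ of measure at least $r^2/4$. Integrate Step 1 over a time range of length $CR^2$. Altogether, at most $M^C(R/r)^d$ boxes in the region contain thin points.

*Step 3 (visits).* Start the path at $(t_0,x_0)$. For a box with centre $y$, let $s$ be $r^2$ plus the time at which the path passes the lower time face of the box. If the box is visited, then with probability at least $c$ the path is in $B(y,2r)$ at time $s$. For $R^2\le s\le4R^2$, the probability of a visit is therefore at most

$$C(r/R)^d\exp(-c|y-x_0|^2/R^2).$$

Sum over spatial tiles of side $R$ using Step 2, and then over $R=r,2r,4r,\dots$. This proves (a).

*Step 4 (one thick scale).* In (b), some projection has measure at least $cr^{d+1}$. Lift Lebesgue measure on it to a measure $\nu$ on the corresponding compact part of $E$, by choosing the least $x_i$ in each fibre. Integrating over the other space variables gives

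$$\Gamma*\nu\le\int_0^{r^2/2}(4\pi s)^{-1/2}ds\le r.$$

At the starting point, $\Gamma*\nu\ge cr$. The potential is caloric off that compact set and vanishes at time $t-r^2$. Optional stopping on shrinking neighbourhoods of the set proves (b).

*Step 5 (many thick scales).* Choose $A^2\ge2(2d+1)/c_1$ and put $r_j=A^jr$. Let $x+r_j\xi_j$ be the position of the path when its time coordinate is $t-r_{j-1}^2$. Let $X_j=1+|\xi_j|^2$ if $E$ has not been hit by then, and $X_j=0$ otherwise. We have $\mathbb EX_1\le2$. On $\{X_j>0\}$, part (b) gives

$$\mathbb E[X_{j+1}\mid\text{past}]\le1-c_1\mathbf 1_{\{|\xi_j|\le1\}}+A^{-2}(|\xi_j|^2+2d)\le(1-c_1/2)X_j.$$

Iteration proves (c). ∎

A *walk* is a sequence of stopping times $s_i\le1$ with dyadic *sizes* $r_i\in[r_{\min},1]$, known at time $s_i$, such that $s_{i+1}-s_i\ge r_i^2/4$. Its *nodes* are the points $Z_{s_i}$.

**Lemma 4.2 (number of nodes).** For $\Lambda\ge1$, each of the following has expectation at most $(M\Lambda\log(2/r_{\min}))^C$:

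(i) the number of nodes that are $\Lambda r_i$-thin for $E$;

(ii) the number of nodes up to the hitting time of $E$ with $\operatorname{dist}(Z_{s_i},E)\le\Lambda r_i$.

*Proof.* Fix a size $r$ and put $R=\Lambda r$. A time interval of length $R^2$ contains at most $4\Lambda^2+1$ nodes of size $r$. So Lemma 4.1(a) bounds the number of thin nodes of this size. After any other node counted in (ii), the path hits $E$ within time $R^2$ with probability at least $c_1$. By the strong Markov property, the expected number of those nodes is at most $(4\Lambda^2+1)/c_1$. Now sum over $r$. ∎

## 5. Sharpening point values

### 5.1 Normalization and conventions

Let $I$ denote integration in time from $0$. The polynomial $F=\sum_{j\ge0}(I\Delta)^jIf$ solves $\mathcal HF=f$. It has degree at most $m+1$ and $C^2$ norm at most $m^{Cm}$. Put

$$U=u-F,\qquad\Phi=g-F.$$

Then $U\ge\Phi$, $U$ is supercaloric, and $U$ is caloric off the contact set $\{U=\Phi\}$. Its values on $\partial_pQ$ are known and semialgebraic. We take an integer $K\ge\max\{K_0(d),m^2\}$, with $K_0$ large, so that $\|U\|\le2^K$.

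**Assumption 5.1 (a rational approximation exists).** For a given $\varepsilon_*\in[2^{-K},1]$, there is $w^*=p^*/q^*$ of degree at most $K$ with $2^{1-K}\le q^*\le1$ on $\overline Q$ and $\|U-w^*\|\le\varepsilon_*$.

Let $E_\partial$ be the complement of $(0,\infty)\times\Omega$, and put

$$E^*=E_\partial\cup\{z\in\overline Q:w^*-\Phi\le\varepsilon_*\}.$$

This set contains the contact set, and $U\le\Phi+2\varepsilon_*$ on $E^*\setminus E_\partial$. No algorithm below has access to $w^*$ or $E^*$.

Put $\kappa=K^2$ and $Q(z,r)=[t-r^2,t]\times B(x,\kappa r)$. Fix $r_0=2^{-C_0K}$ with an integer $C_0\ge4$. Choose $C_0$ so large that $U$, $\Phi$ and all members of $\mathcal R_K$ vary by at most $2^{-3K}$ over distance $2^Kr_0$.

We write $\mathrm{negl}$ for a quantity of absolute value at most $2^{-cK^3}$. A path moves farther than $\kappa r/4$ within time $4r^2$ only with probability $Ce^{-cK^4}$. If this happens during a step of size $r$, we abandon the walk. All our functions are bounded by $2^{CK}$ and all our walks have at most $2^{CK}$ steps. Abandonment therefore changes expectations only by $\mathrm{negl}$, and we may treat steps as staying in their cylinders.

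Let $T_0=K^C\ge2$ be the bound in Lemma 4.2 for $\Lambda=32\kappa$, $r_{\min}=r_0$, and all sets $E_\partial\cup\{z\in\overline Q:w-\Phi\le\text{const}\}$ with $w\in\mathcal R_K$. For a current accuracy $\delta\le2^K$ put

$$a=\frac{\delta}{20T_0},\qquad\eta=\frac a{72}. \tag{5.1}$$

We use only values of $\delta$ for which $\eta\ge\varepsilon_*$.

### 5.2 A local caloric fit

Let $J\ge K^2$ be a fixed power of $K$, chosen below. For $Q(z,2r)\subset\overline Q$ define

$$H_{z,r}w(t',x')=(r/J)^d\sum_\xi\Gamma(t'-t+2r^2,x'-\xi)\,w(t-2r^2,\xi),$$

where $\xi$ runs over $(x+(r/J)\mathbb Z^d)\cap B(x,2\kappa r)$. This function is caloric for $t'>t-2r^2$. We call the points $(t-2r^2,\xi)$ its *stencil*.

By analyticity, $\Gamma$ is within $2^{-K^3}$ of a polynomial of degree $K^C$ on $[1,2]\times B(0,3\kappa)$. Using this polynomial, rescaled by $r$, in place of $\Gamma$ defines $\widehat H_{z,r}w$. On $Q(z,r)$ the two fits differ by $\mathrm{negl}$. Put

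$$\omega_w(z,r)=\max_{Q(z,r)}|w-\widehat H_{z,r}w|.$$

For $w\in\mathcal R_K$, the value $\widehat H_{z,r}w(z')$ is rational in $(z,z')$ of degree $(KJ)^C$. Thus (R1) applies to $\omega_w(\cdot,r)$.

**Lemma 5.2 (properties of the fit).** Let $w\in\mathcal R_K$ and $Q(z,2r)\subset\overline Q$.

(a) If $G$ is continuous on $Q(z,2r)$, caloric inside and bounded by $2^{CK}$, then $\omega_G(z,r)=\mathrm{negl}$. In particular, if $Q(z,2r)$ contains no contact point, then $\omega_w(z,r)\le2\|w-U\|+\mathrm{negl}$.

(b) For $s\le r^2$, we have $|\mathbb E_zw(Z_s)-w(z)|\le2\omega_w(z,r)+\mathrm{negl}$.

(c) If $Q(z,4r)\subset\overline Q$, then, with $C$ independent of $J$,
$$|\widehat H_{z,r}w(z)-\mathbb E_zw(Z_{2r^2})|\le K^C\omega_w(z,2r)/J+\mathrm{negl}.$$

*Proof.* (a) Let $G_1$ be the whole-space heat extension of $G(t-4r^2,\cdot)\mathbf 1_{B(x,2\kappa r)}$. By (2.3), $G-G_1=\mathrm{negl}$ over $B(x,3\kappa r/2)$. Seen from $Q(z,r)$, lattice points outside this cube have negligible total weight. We may therefore replace $G$ by $G_1$ and sum over the full lattice. For $s\in[r^2,2r^2]$, Poisson summation gives

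$$(r/J)^d\sum_\xi\Gamma(s,x'-\xi)\Gamma(2r^2,\xi-y)=\Gamma(s+2r^2,x'-y)\big(1+O(e^{-cJ^2})\big).$$

Integration in $y$ proves the first assertion. Taking $G=1$ shows that the positive weights sum to $1+\mathrm{negl}$, which gives the second.

(b) Subtract the caloric function $H_{z,r}w$ and use (2.3).

(c) For $G=H_{z,2r}w$, both $\widehat H_{z,r}G(z)$ and $\mathbb E_zG(Z_{2r^2})$ equal $G(z)+\mathrm{negl}$. The remainder $w-\widehat H_{z,2r}w$ is bounded by $\omega_w(z,2r)$. For fixed $z$ it is rational of degree $K^C$, independently of $J$. Its variation on axis-parallel segments is therefore at most $K^C\omega_w(z,2r)$. Apply (R3) to its product with the heat kernel. ∎

We fix $J$ so that the right-hand side in (c) is at most $a/2$ whenever $\omega_w(z,2r)\le7\delta$. This is possible because $T_0$ does not depend on $J$. The choice of $r_0$ also gives

$$\omega_w(z,r_0)<a\qquad(w\in\mathcal R_K). \tag{5.2}$$

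### 5.3 Reduction to a short stopping problem

**Lemma 5.3 (finite-horizon stopping).** Let $Y_1,\dots,Y_T\in[-1,1]$ be rewards determined by the history of a process. Suppose that any history can be extended by one random step, and the reward evaluated, at cost $K^{C'}$. If $T$ and $1/\alpha$ are at most $K^{C'}$, then $\sup_\nu\mathbb EY_\nu$ over stopping times can be estimated within $\alpha$, with failure probability at most $2^{-K^2}$, at cost $\exp(C\log^3K)$. Here $C$ depends on $C'$.

The proof is in Appendix B. Uniform time stepping would give a horizon equal to a power of $1/\eta$, which may be exponential in $K$. The next construction needs only $K^C$ steps.

**Proposition 5.4 (sharpening).** Let Assumptions 2.1 and 5.1 hold, with $\eta\ge\varepsilon_*$. Given $v\in\mathcal R_K$ with $\|v-U\|\le\delta$ and $z_0\in\overline Q$, one can estimate $U(z_0)$ within $6\eta$, with failure probability at most $2^{-K^2}$, at cost $\exp(C\log^3K)$.

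*Proof.* We divide the path from $z_0$ into epochs, and each epoch into steps.

*Step 1 (epochs).* Let an epoch be due to start at $z$. If $\operatorname{dist}(z,E_\partial)\le2\kappa r_0$, we call $z$ terminal and end the walk. The value of $U$ at a nearest point of $\partial_pQ$ is then within $\eta$ of $U(z)$. This also settles the case of a terminal $z_0$.

Otherwise let $\rho$ be the largest dyadic number with $Q(z,2\rho)\subset\overline Q$ and $\omega_v(z,\rho)\le3\delta$. By (5.2), $\rho\ge r_0$. Write $H=H_{z,\rho}v$ and $\widehat H=\widehat H_{z,\rho}v$. Then

$$|U-H|\le5\delta\quad\text{and}\quad|U-\widehat H|\le5\delta\qquad\text{on }Q(z,\rho). \tag{5.3}$$

The epoch ends at the first node at which time $\rho^2/4$ has elapsed.

By maximality and Lemma 5.2(a), $\operatorname{dist}(z,E^*)\le4\kappa\rho$. Let $\vartheta^*$ be the hitting time of $E^*$. By Lemma 4.2(ii), the expected number of epochs begun by time $\vartheta^*$ is at most $T_0$.

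*Step 2 (steps within an epoch).* For the levels $\ell=-6\delta,-6\delta+\eta,\dots$ not exceeding $5\delta$, put

$$E_\ell=\{y\in Q(z,\rho):\Phi-\widehat H\ge\ell\}.$$

There are $K^C$ such sets, each known and of complexity $K^C$. By (R1) and (R3), we can compute any value $\Theta(E_\ell,\cdot,\cdot)$ within $c_0/4$ at cost $K^C$.

Let $n$ be the least integer with $2(1-c_1/2)^n\le\eta/(22\delta)$, so that $A^n\le K^C$. Let $\bar r$ be the largest dyadic number with $A^n\kappa\bar r\le\rho/2$. At a node $y$, call a dyadic $r\in(r_0^3,\bar r]$ *allowed* if, for every $E_\ell$ meeting $Q(y,r)$, the computed values of

$$\Theta(E_\ell,y,A^j\kappa r),\qquad j=1,\dots,n,$$

are at least $3c_0/4$. Take the largest allowed $r$, or $r=r_0^3$ if there is none, and advance the path by time $r^2$.

An epoch has at most $K^C$ steps of size $\bar r$. If $r<\bar r$, then $2r$ was not allowed, so $y$ is $2A^j\kappa r$-thin for some $E_\ell$ and some $j$. By Lemma 4.2(i), the expected number of steps in an epoch, given the past, is at most $K^C$.

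*Step 3 (rewards).* Consider a step of size $r$ from $y$ to $y'$. Let $\ell^*$ be the largest level whose set meets $Q(y,r)$, or $-6\delta$ if there is none. The reward at $y'$ is $\Psi=H(y')+\ell^*$. We claim that

$$U(y')-11\delta\le\Psi\le U(y')+\eta. \tag{5.4}$$

The lower bound follows from (5.3), as does the upper bound when $\ell^*\le-5\delta$.

Now let $\ell^*>-5\delta$. The function $U-H+5\delta$ is nonnegative and supercaloric on $Q(z,\rho)$, and is at least $\ell^*+5\delta-\mathrm{negl}$ on $E_{\ell^*}$. If $r$ is allowed, apply Lemma 4.1(c) at base scale $\kappa r$. Since $A^n\kappa r\le\rho/2$, a path from $y'$ hits $E_{\ell^*}$ before leaving $Q(z,\rho)$ with probability at least $1-\eta/(22\delta)-\mathrm{negl}$. As $\ell^*+5\delta\le10\delta$, optional stopping gives $U(y')-H(y')\ge\ell^*-\eta$.

If $r=r_0^3$, the same inequality follows by continuity. Indeed, $H$ has Lipschitz constant at most $2^{2K}/r_0$ on $Q(z,\rho)$, and $y'$ is within $2\kappa r_0^3$ of $E_{\ell^*}$.

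At a terminal node we replace $\Psi$ by the larger of $\Psi$ and the nearest boundary value. Then (5.4) still holds, and in addition $\Psi\ge U(y')-\eta$.

*Step 4 (value of the stopping problem).* Let $\Psi_i$ be the reward after step $i$. Freeze the rewards after a terminal node and truncate at $T$ steps. Since $U(Z)$ is a supermartingale, (5.4) gives $\mathbb E\Psi_\nu\le U(z_0)+\eta+\mathrm{negl}$ for every stopping rule $\nu$.

For a lower bound, let $\nu^*$ be the index of the first node after $\vartheta^*$, or of the terminal node if that comes earlier. Steps 1 and 2 give $\mathbb E\nu^*\le K^C$. Choose $T=K^C$ so that $11\delta\,\mathbb P(\nu^*>T)\le\eta/2$.

If $\vartheta^*$ falls within a step, then $Z_{\vartheta^*}\notin E_\partial$, so $\Phi\ge U-2\varepsilon_*$ there. The choice of $\ell^*$ and the martingale property of $H(Z)$ give

$$\mathbb E[\Psi_{\nu^*}\mid\text{path up to }\vartheta^*]\ge H(Z_{\vartheta^*})+\ell^*-\mathrm{negl}\ge U(Z_{\vartheta^*})-4\eta.$$

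If the walk terminates or is truncated first, the reward is at least $U-\eta$ or $U-11\delta$, respectively. Since $U(Z)$ is a martingale up to $\vartheta^*$, we obtain $\mathbb E\Psi_{\nu^*\wedge T}\ge U(z_0)-5\eta$.

This rule observes the path between nodes. Such observations do not increase the optimal value: given the nodes so far, later nodes are independent of the path so far. Therefore

$$\Big|\sup_{\nu\le T}\mathbb E\Psi_\nu-U(z_0)\Big|\le5\eta.$$

*Step 5 (small rewards).* Let $\mathsf M_i$ be the sum, over the first $i$ steps, of the increments of the current function $H$ along the path. It is a martingale with mean zero. By (5.3), in each epoch the increments of $H$ and $U$ differ by at most $10\delta$. Hence

$$Y_i=\frac{\Psi_i-\mathsf M_i-v(z_0)}{22T\delta}\in[-1,1].$$

A step is simulated with one Gaussian vector and $K^C$ operations. If a simulated node shows that the walk has been abandoned, we set the remaining $Y_i$ to zero. Apply Lemma 5.3 with $\alpha=\eta/(44T\delta)$, multiply the result by $22T\delta$, and add $v(z_0)$. ∎

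## 6. Training and certified computation

### 6.1 Locating an error

**Lemma 6.1 (a short list contains an error).** Let Assumptions 2.1 and 5.1 hold, with $\eta\ge\varepsilon_*$. Given $w\in\mathcal R_K$, one can generate at cost $K^C$ a random list of points of $\overline Q$ with the following property. If $\delta/2\le\|w-U\|\le3\delta$, then with probability at least $1-2^{-K^2}$ some listed point has $|w-U|\ge a/3$.

*Proof.* Put $e=w-U$. The list contains the points specified in Steps 1, 3 and 4, whenever the sets used there are nonempty. All of them are computed from $w$ and the data by (R1) and sampling.

*Step 1 (boundary and obstacle).* List a maximizer of $|e|$ on $\partial_pQ$ and a maximizer of $\Phi-w$ on $\overline Q$. If either maximum is at least $\delta/16$, we are done. Assume that both are smaller.

*Step 2 (a walk).* Let $E$ be $E^*$ or

$$E_w=E_\partial\cup\{z\in\overline Q:w-\Phi\le\delta/4\}.$$

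At a node $z$, take the largest dyadic $r$ with $16\kappa r\le\operatorname{dist}(z,E)$ and advance by time $2r^2$. Stop when there is no such $r\ge r_0$. By Lemma 4.2(ii), the expected number of steps is at most $T_0$. The walk ends within $16\kappa r_0$ of $E\cap\overline Q$. The expected total change of $e$ is the expected sum of the quantities $\mathbb E_ze(Z_{2r^2})-e(z)$ over the steps.

*Step 3 (negative errors).* Suppose that $e\le-\delta/2$ somewhere, and start the walk for $E^*$ there. By Step 1, $e\ge-\delta/16-2\varepsilon_*$ on $E^*\cap\overline Q$, so the walk ends with $e\ge-\delta/4$. By (5.1), some step has expected increment at least $4a$.

For that step, $Q(z,4r)$ contains no contact point. So $U$ has expected increment $\mathrm{negl}$, and Lemma 5.2(a),(c) gives

$$Q(z,4r)\subset\overline Q,\qquad\omega_w(z,2r)\le7\delta,\qquad\widehat H_{z,r}w(z)-w(z)\ge3a. \tag{6.1}$$

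These conditions do not involve $E^*$. Compute any pair $(z,r)$ satisfying them with dyadic $r\ge r_0$. For this pair, Lemma 5.2(c) and the supercaloricity of $U$ give

$$\mathbb E_ze(Z_{2r^2})-e(z)\ge2a.$$

So either $|e(z)|\ge a$, or $e(Z_{2r^2})\ge a/2$ with probability at least $a/(6\delta)$. List $z$ and $K^C$ independent samples of $Z_{2r^2}$, discarding any outside $\overline Q$.

*Step 4 (positive errors).* Suppose that $e\ge\delta/2$ somewhere, and start the walk for $E_w$ there. Since $e\le\delta/4$ on $E_w\cap\overline Q$, some step has $e(z)-\mathbb E_ze(Z_{2r^2})\ge4a$. As $U$ is supercaloric, the same inequality holds for $w$. Lemma 5.2(b) gives $\omega_w(z,2r)\ge a$. After renaming $2r$ as $r$, we have a pair with

$$\operatorname{dist}(z,E_w)\ge8\kappa r,\qquad\omega_w(z,r)\ge a. \tag{6.2}$$

Compute such a pair with $z\in\overline Q$ and the *smallest* dyadic $r\ge r_0$. By (5.2), $r\ge2r_0$. List the stencil of $H_{z,r}$, a point attaining $\omega_w(z,r)$, and $K^C$ independent uniform points of $Q(z,4r)$.

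If $Q(z,2r)$ contains no contact point, then $\omega_U(z,r)=\mathrm{negl}$. So $|e-H_{z,r}e|\ge a-\mathrm{negl}$ at the listed maximizer, and $|e|\ge a/3$ there or on the stencil.

Otherwise let $y\in Q(z,2r)$ be a contact point. Then $\operatorname{dist}(y,E_w)\ge6\kappa r$, and minimality gives $\omega_w(y,r/2)<a$. Moreover $w(y)-U(y)>\delta/4$, since $y\notin E_w$. For $s\le r^2/4$, Lemma 5.2(b) yields

$$\mathbb E_ye(Z_s)\ge w(y)-3a-U(y)\ge\delta/8.$$

Thus $e(Z_s)\ge\delta/16$ with probability at least $1/48$. For $s\in[r^2/8,r^2/4]$, the spatial density of $Z_s$ is at most $Cr^{-d}$. It follows that $\{e\ge\delta/16\}$ occupies volume at least $cr^{d+2}$ in $Q(z,4r)$, which is a fraction $c\kappa^{-d}$. The uniform samples meet this set with the required probability. ∎

### 6.2 Training by linear cuts

> **Algorithm 1 (training).** *Input:* the data, $K$ and $\varepsilon_*$. Set $v=0$ and $\delta=2^K$.
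>
> While (5.1) gives $\eta\ge\varepsilon_*$, run the ellipsoid method [13] on the coefficients of polynomials $(p,q)$ of degree at most $K$, starting from a ball of radius $2^{CK}$. Treat each candidate as follows.
>
> 1. *Check.* By (R1), test $2^{-K}\le q\le2$ and $|p-vq|\le2\delta q$ on $\overline Q$. If an inequality fails at a point, cut with it and take the next candidate.
> 2. *Locate.* Generate the list of Lemma 6.1 for $w=p/q$.
> 3. *Sharpen.* At each listed point $z$, compute an estimate $\widehat U(z)$ by Proposition 5.4, using $v$.
> 4. *Cut or accept.* Test $|p(z)-\widehat U(z)q(z)|\le\frac a6q(z)$ on the list. If an inequality fails, cut with it. Otherwise replace $(v,\delta)$ by $(w,\delta/2)$ and begin the next stage.
>
> *Output:* $v$.

**Theorem 6.2 (near-best rational approximation).** Let Assumption 2.1 hold, $K\ge\max\{K_0,m^2\}$ and $\varepsilon_*\in[2^{-K},1]$. Under Assumption 5.1, with probability at least $1-2^{-K}$, Algorithm 1 ends within $\exp(C\log^3K)$ operations and returns $v\in\mathcal R_K$ with

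$$\|U-v\|\le K^C\varepsilon_*.$$

*Proof.* Every candidate passing the first check belongs to $\mathcal R_K$, because the tolerances $2\delta$ sum to at most $2^{K+2}$. Suppose that no call of Proposition 5.4 or Lemma 6.1 fails. We show by induction that $\|U-v\|\le\delta$. This holds initially.

Each estimate $\widehat U(z)$ has error at most $6\eta=a/12$. An accepted candidate therefore has $|w-U|\le a/4$ on the list, and it also has $\|w-U\|\le3\delta$. By Lemma 6.1, $\|w-U\|<\delta/2$.

Every cut is linear in $(p,q)$. Consider a coefficient ball about $(p^*,q^*)$ of radius $2^{-CK}$, with $C$ large. All its members satisfy $2^{-K}\le q\le2$ and $\|p/q-U\|\le2\eta=a/36$. They therefore satisfy every inequality used as a cut. The coefficient space has dimension $K^C$, so the volume bound for the ellipsoid method forces acceptance within $K^C$ candidates.

There are at most $2K$ stages, and at the end $\delta<1440\,T_0\varepsilon_*$. In total there are $K^C$ randomized calls. Each costs at most $\exp(C\log^3K)$ and fails with probability at most $2^{-K^2}$. ∎

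### 6.3 The main theorem

**Theorem 6.3 (expressivity implies certified computation).** For each $d$ there are a constant $C$ and a randomized algorithm, in the cost model of Section 2.1, with the following properties. Its only inputs are data satisfying Assumption 2.1 and $\varepsilon\in(0,\frac12)$.

(a) Every output consists of tanh networks $v,\tau$ with three hidden layers such that
$$\|u-v\|+\|\sigma-\tau\|\le\varepsilon.$$

(b) Suppose that, for some $L$ and $N$, a network in $\mathcal N(L,N)$ is uniformly within $(\varepsilon/S)^C$ of $u$, where $S=(Nm\log(1/\varepsilon))^L$. Then, with probability at least $1-2^{-S}$, the algorithm halts within $\exp(C\log^3S)$ operations and returns $v,\tau\in\mathcal N(3,S^C)$.

*Proof. Step 1 (the algorithm).* Let $K$ run through the powers of two above $\max\{K_0,m^2\}$. Put $\varepsilon_*=(\varepsilon/K)^{C_2}$, and skip $K$ if $\varepsilon_*<2^{-K}$. Run Algorithm 1, aborting it at the cost bound of Theorem 6.2.

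If it returns $w$, apply the test of Theorem 3.1 to $w+F\in\mathcal R_{2K}$. Take for $\varepsilon_0$ the bound $K^C\varepsilon_*$ of Theorem 6.2. If the test accepts, convert $w+F$ into a network $v$ by Lemma 2.3(b). Otherwise pass to the next $K$.

*Step 2 (guarantee).* Fix a small $\beta=\beta(d)>0$. If $C_2$ is large enough, acceptance implies

$$\|u-v\|\le K^C\varepsilon_0^{1/6}+2^{-2K}\le(\beta\varepsilon)^3.$$

This uses neither Assumption 5.1 nor any random event. With $h=(\beta\varepsilon)^2$ and the coordinate vectors $\mathbf e_i$, define

$$\tau_i(t,x)=-\frac{v(t,x+h(1-x_i)\mathbf e_i)-v(t,x-hx_i\mathbf e_i)}h.$$

Both arguments are affine in $(t,x)$ and lie in $\overline Q$. So $\tau$ is a tanh network of the same depth. By (2.2), $\|\sigma-\tau\|\le Ch^{1/2}+C(\beta\varepsilon)^3/h\le C\beta\varepsilon$. For small $\beta$ this proves (a).

*Step 3 (termination).* Take the first power of two $K$ above a sufficiently large fixed power of $S$. Then $\varepsilon_*\ge2^{-K}$. Lemma 2.3(a) approximates the network in (b) within $\varepsilon_*/2$ by a quotient $p/q$. If the constant in (b) is large enough, that network is within $\varepsilon_*/2$ of $u$. So $(p-Fq)/q$ satisfies Assumption 5.1.

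By Theorems 6.2 and 3.1(b), the algorithm halts at this $K$ or earlier with probability at least $1-2^{-K}$. Summing the costs over the values of $K$ used proves (b). ∎

**Remark 6.4 (scope).** If $S\le1/\varepsilon$, a network of accuracy $\varepsilon^{2C}$ suffices in (b). The loss of a power of $\varepsilon$ comes from the certificate and the flux; Theorem 6.2 has no such loss. Since $u\ge g$, the feasible projection $\max\{v,g\}$ satisfies the same state bound as $v$.

## 7. Assessment

### 7.1 When is the cost small?

**Corollary 7.1 (piecewise Gevrey solutions).** Let Assumption 2.1 hold. Suppose that $u$ is obtained by finitely many sums, products, maxima and minima from Gevrey functions defined near $\overline Q$. Then, as $\varepsilon\to0$ and with probability tending to one, the algorithm of Theorem 6.3 returns certified networks of size $(\log(1/\varepsilon))^{O(1)}$ at cost

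$$\exp\big(O((\log\log(1/\varepsilon))^3)\big).$$

The implied constants depend on the problem. The algorithm does not need the representation of $u$.

*Proof.* Truncated Chebyshev series approximate a Gevrey function within $2^{-k}$ with degree $k^{O(1)}$. Polynomials and products are emulated by tanh layers as in Appendix A. Maxima and minima are represented by ReLU neurons. Thus $u$ is within $2^{-k}$ of $\mathcal N(L,k^{O(1)})$ for a fixed $L$. Take $k$ a large multiple of $\log(1/\varepsilon)$ and use Remark 6.4. ∎

The hypothesis does not require the free boundary to be a smooth hypersurface or to keep its topology.

### 7.2 Can a mesh do as well?

Let $x_c$ be the centre of $\Omega$ and $\zeta=t/8-1/64-|x-x_c|^2$. Take $g=u_0=0$ and $f=\beta\mathcal H(\zeta^2)$, with $\beta>0$ small enough for Assumption 2.1. Since $\mathcal H\zeta>0$, we have $f=2\beta(\zeta\mathcal H\zeta-|\nabla\zeta|^2)\le0$ on $\{\zeta\le0\}$. Also $\zeta<0$ on $\partial_pQ$. Hence $u=\beta\max\{\zeta,0\}^2$, and Corollary 7.1 applies.

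**Proposition 7.2 (lower bound for meshes).** For this solution, suppose that a piecewise polynomial of degree at most $k\ge1$ on a partition of $Q$ into $n$ simplices or boxes has uniform error at most $\varepsilon$. Then $n^4k^2\ge c/\varepsilon$.

*Proof.* For $|y|\le\frac14$, consider the time segment of half-length $h\le\frac18$ centred at the free-boundary point $(\frac18+8|y|^2,\,x_c+y)$. A hyperplane parallel to the time axis meets it only for a null set of $y$. Any other hyperplane meets it only where $8|y|^2$ is within $h$ of a fixed affine function. That set of $y$ has measure at most $C\sqrt h$.

The facets lie in $Cn$ hyperplanes. So for $h=c/n^2$, some segment lies within one cell. On it, $u$ is a constant multiple of $\max\{s,0\}^2$ for $|s|\le h$. By Bernstein's classical lower bound, polynomials of degree $k$ have error at least $ch^2/k^2$ there. ∎

The proposition allows arbitrary anisotropic and $hp$ refinement. It also applies to the polynomial parts of cellwise Taylor models that enclose an $\varepsilon$-accurate network with remainders at most $\varepsilon$. It does not apply to curved cells fitted to the free boundary.

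## 8. Conclusions

For the obstacle problem for the heat operator on a cube of fixed dimension, with data as in Assumption 2.1, a sufficiently accurate small network need only exist. At fixed depth, a certified network of size polynomial in $N$, $m$ and $\log(1/\varepsilon)$ can then be computed from the data in quasi-polynomial time. The proof uses no regularity theory for the free boundary.

**Limitations.** The exponents depend on $d$ and are large, and we report no implementation. Costs are counted in a real-number model, and bit complexity is not analysed. The output networks may have exponentially large weights. We certify the state and a separate flux network, but not the derivatives of the state network, the multiplier or the free boundary. Nothing is proved about gradient descent or variable coefficients.

**Outlook.** Lemma 5.3 is the only step whose cost is not polynomial in $K$. Whether every problem satisfying Assumption 2.1 admits networks of bounded depth and polylogarithmic size is not decided here. By Theorem 6.3, even a nonconstructive proof of this would give a certified solver with cost quasi-polynomial in the number of digits.

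## Appendix A. Proof of Lemma 2.3

(a) Put $k=\lceil C'\log(K/\varepsilon)\rceil+2$. All preactivations of $v$, its Lipschitz constant, and the factors by which errors at neurons are amplified are at most $2^{CN^2}$. Let $n=k+CN^2$, with a larger constant.

Newman [18] approximates $|y|$ on $[-1,1]$ within $3e^{-\sqrt j}$ by an explicit rational function of degree $O(j)$ without poles there. After scaling, ReLU is approximated within $2^{-n}$ on $[-2^n,2^n]$ with degree $Cn^2$. For tanh, first clip the argument to $[-n,n]$ with two ReLUs. Then use a polynomial of degree $Cn^2$ that approximates tanh within $2^{-n}$ on $[-n-1,n+1]$.

Replace every activation in this way and pass to a common denominator in each layer, as in [20]. This gives $p_0/q_0$ of degree at most $D=(Nk)^{CL}$, within $2^{-k}$ of $v$, with $q_0\ne0$ on $\overline Q$.

To bound the denominator from below, put $h=2^{-n}$. For $\xi\in\{0,1/D,\dots,1\}^{d+1}$, let $p_\xi$ and $q_\xi$ be $p_0$ and $q_0$ evaluated at $(1-h)z+h\xi$. Set

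$$p=\sum_\xi p_\xi q_\xi,\qquad q=\sum_\xi q_\xi^2.$$

Then $p/q$ is a convex combination of the $p_\xi/q_\xi$, so it is within $2^{1-k}$ of $v$. Tensor Lagrange interpolation gives $\|q_0\|\le(CD/h)^{CD}\max_\xi|q_\xi(z)|$ for every $z\in\overline Q$. Hence both the degree and $\log(\max q/\min q)$ are at most $(Nk)^{CL}$.

Write $K=S^j$. Since $L\le N$, we have $(Nk)^{CL}\le S^{C\log(2+j)}$, which is at most $K/2$ for all large $j$. Dividing $p$ and $q$ by $\max q$ completes the proof.

(b) By [10, Corollary 3.6], one explicit hidden tanh layer with $s^C$ neurons approximates all monomials of degree at most $s$ on a fixed cube within $\epsilon$, with weights at most $\epsilon^{-s/2}(2s)^{Cs^2}$. Use such a layer for $p$ and $q$. For the reciprocal, use

$$\frac1q=\frac1{\ln2}\int_{\mathbb R}e^s\big(1-\tanh(qe^s)\big)\,ds.$$

The integrand is analytic in $|\operatorname{Im}s|\le\pi/4$, with absolute integrals along horizontal lines at most $C/q$. The trapezoidal rule with step $1/(CK)$, truncated to $|s|\le CK$, therefore has error at most $2^{-5K}$ for $2^{-K-1}\le q\le3$. This gives a second layer, which also carries $p$ forward. A third layer forms the product. For the identity and the product, use the cited result after rescaling by $2^{CK}$, with $\epsilon=2^{-CK}$ sufficiently small. All weights are at most $2^{K^C}$. ∎

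## Appendix B. Proof of Lemma 5.3

Assume $T\ge3$, and write $\mathbb E_i$ for expectation given the history up to step $i$.

*Step 1 (regularization).* A randomized rule stops at step $i$ with an adapted probability $\mathsf p_i$, where $\mathsf p_T=1$. For $\theta\ge0$ define

$$\mathcal J_i^\theta(\mathsf p)=\mathbb E_i\sum_{j=i}^TP_j(Y_j-\theta\ln P_j),\qquad P_j=\mathsf p_j\prod_{i\le l<j}(1-\mathsf p_l). \tag{B.1}$$

For $\theta>0$ put $V_T^\theta=Y_T$ and

$$G_i^\theta=\mathbb E_iV_{i+1}^\theta,\qquad V_i^\theta=\theta\ln\big(e^{Y_i/\theta}+e^{G_i^\theta/\theta}\big),\qquad\mathsf p_i^\theta=\frac1{1+e^{(G_i^\theta-Y_i)/\theta}}.$$

Let KL denote relative entropy between Bernoulli laws. Direct substitution gives

$$V_i^\theta-\mathcal J_i^\theta(\mathsf p)=\theta\,\mathrm{KL}(\mathsf p_i\|\mathsf p_i^\theta)+(1-\mathsf p_i)\,\mathbb E_i\big[V_{i+1}^\theta-\mathcal J_{i+1}^\theta(\mathsf p)\big]. \tag{B.2}$$

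Thus $V_i^\theta=\max_{\mathsf p}\mathcal J_i^\theta(\mathsf p)$. Use this formula also to define $V^0$, and hence $G^0$. The required value is $G_0^0$. Along each path the entropy of $(P_j)$ lies in $[0,\ln T]$, so

$$|G_i^\theta-G_i^{\theta'}|\le|\theta-\theta'|\ln T\qquad(\theta,\theta'\ge0). \tag{B.3}$$

*Step 2 (one improvement).* Form $\mathsf p_i$ by the formula for $\mathsf p_i^\theta$, using an estimate of $G_i^\theta$ with error at most $\theta/8$. The two log-odds then differ by at most $\frac18$. Taylor's formula for $\ln(1+e^y)$ gives

$$\mathrm{KL}(\mathsf p_i\|\mathsf p_i^\theta)\le\tfrac12\cdot8^{-2}e^{1/8}\mathsf p_i\le\mathsf p_i/64.$$

Backward induction in (B.2) yields

$$0\le V_i^\theta-\mathcal J_i^\theta(\mathsf p)\le\theta/64, \tag{B.4}$$

with no factor of $T$. This remains true when the estimates use fresh independent randomness.

*Step 3 (recursion).* Put $\theta_0=8$ and $\theta_{k+1}=\theta_k(1-1/(32\ln T))$. We construct estimators of $G_i^{\theta_k}$, at any history, with error at most $\theta_k/8$. At level zero use $\theta_0\ln(T-i)$, which is the exact value for zero rewards and has error at most $1$.

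At level $k+1$, simulate $n$ independent continuations. At every node call the level-$k$ estimator and form the rule of Step 2. Average the resulting sums in (B.1), started at $i+1$, with $\theta=\theta_k$. If the sampling error is at most $\theta_k/64$, then (B.3) and (B.4) bound the total error by

$$\theta_k/64+\theta_k/64+\theta_k/32\le\theta_{k+1}/8.$$

Stop at the first level with $\theta_k(1+\ln T)\le\alpha$. There are $O(\log^2K)$ levels, and by (B.3) the final estimate is within $\alpha$ of $G_0^0$.

*Step 4 (probability and cost).* For the analysis, project each lower-level estimate onto its claimed error interval before it is used. The samples in each average are then independent and bounded by $1+8\ln T$, and their mean is controlled by (B.4). By Hoeffding's inequality, a choice $n=K^C$ makes each average fail with probability at most $2^{-CK^3}$.

Each call makes at most $nT$ calls at the preceding level. The number of calls and the total cost are therefore at most $\exp(C\log^3K)$. By a union bound, with probability at least $1-2^{-K^2}$ no projection changes any estimate. The projected and actual computations then coincide. ∎
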